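# Optimal Regret for Every Capacity Vector in Online Resource Allocation for Service Platforms

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the model of Wang and You, in which a platform assigns tasks to $J$ servers with hard capacities while learning the matching rewards. We determine its optimal worst-case regret, up to universal constants, as an explicit function of the capacity vector. For $N$ homogeneous tasks, the rate is a water-filling sum when capacity is ample and is governed by the unused capacity when it is scarce. A deterministic index policy attains this rate and keeps logarithmic instance-dependent regret. For $M$ customers with $N$ tasks each, Thompson sampling with residual pacing has Bayesian regret per customer at most $7\sqrt{(J-1)N}$ under every prior, improving the earlier order $\sqrt{JN\log J}+J^{3/2}\sqrt{N/M}$. With $I$ known latent types, its regret is at most $32\sqrt{IN}$, whatever the number of servers. Both guarantees follow from a capacity-dependent bound. We match that bound from below for every capacity vector and every $M\ge2$, provided the number of types is unrestricted or lies between $2$ and $2M$.

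**Keywords:** resource allocation, minimax regret, constrained bandit, Thompson sampling

## 1 Introduction

A platform that routes tasks to servers of limited capacity learns about match quality only by spending that capacity. Wang and You study this problem for homogeneous tasks and for a panel of customers with latent types. Their policies solve a linear program with estimated rewards and convert its solution into assignments that are feasible on every sample path.

Their worst-case and Bayesian bounds do not depend on the capacities. Yet a server that accepts few tasks can cause little loss. Moreover, if total capacity barely exceeds a homogeneous demand, nearly all of it is used whatever the platform does. This paper finds how the best achievable regret depends on the capacities, the number of customers, and the number of known types.

### 1.1 Main contributions

First, we determine the minimax regret of the homogeneous model for every horizon and capacity vector (Theorem 1). Our upper bound never exceeds $30\sqrt{JN}$, so it removes both logarithmic factors from the order $\log J\sqrt{JN\log N}$ in Theorem 2 of Wang and You. Under scarce capacity, the optimal rate can be smaller by a further factor of $\sqrt N$ or more.

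Second, we give a Thompson sampling policy for heterogeneous customers that needs no feasibility repair (Theorem 2). For product priors, Theorem 4 of Wang and You bounds the Bayesian regret per customer by
$$\big(6+12\sqrt{\log J}\big)\sqrt{JN}+3(J-1)\sqrt{JN/M}.$$
Our bound holds for arbitrary priors and is at most $7\sqrt{(J-1)N}$. It decreases further when capacities are uneven or there are few known types.

Third, we prove matching lower bounds for heterogeneous customers, separately for each capacity vector (Theorem 3). We also obtain the frequentist minimax rate of the customer-level problem (Corollary 1). Wang and You list frequentist guarantees for heterogeneous customers as an open direction.

### 1.2 Related work

**Bandits with budgets.** The homogeneous model is an instance of bandits with knapsacks (Badanidiyuru et al., 2018). Slivkins (2013) selects the available arm of highest index under pay-per-click budgets and obtains a budget-independent $O(\sqrt{JN\log N})$ bound. Combes et al. (2015) establish asymptotic instance optimality under per-arm budgets. Our index adapts MOSS (Audibert and Bubeck, 2009) and kl-UCB++ (Ménard and Garivier, 2017), whose peeling argument we use. The new elements are the capacity-dependent exploration level and its matching lower bound.

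**Semi-bandits.** If $N$ divides every capacity, the heterogeneous constraints can be imposed round by round, as in Erginbas et al. (2022). The results of Audibert et al. (2014) then already give $O(\sqrt{JN})$ regret per customer. Zimmert et al. (2019) prove upper bounds that depend on the action set, and show their optimality for the hypercube and for subsets of fixed size. Their rates for subsets correspond to the equal-capacity case of Theorem 1. Our exchange argument is in the spirit of Kveton et al. (2014).

**Thompson sampling and resource allocation.** Ferreira et al. (2018) combine posterior sampling with inventory LPs, including LPs based on residual inventory. Our learning analysis follows Russo and Van Roy (2016), with a square-root potential as in Lattimore and Szepesvári (2019), applied coordinatewise as in Bubeck and Sellke (2020). The martingale representation of residual capacity is familiar from re-solving (Jasin and Kumar, 2012).

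**Latent types.** Johari et al. (2021) obtain logarithmic instance-dependent regret for known types in a large market. Hong et al. (2020) obtain $O(\sqrt{IN\log N})$ regret for $I$ known latent states without capacities. We treat finite panels with hard capacities, which may be as small as one task.

### 1.3 Organization

Section 2 defines the homogeneous model and its rate, and Section 3 gives the index policy. Section 4 treats heterogeneous customers. Section 5 concludes, and the appendices contain the proofs.

## 2 Homogeneous Model and Regret Benchmark

There are $N$ tasks and $J\ge2$ servers with known integer capacities $c_j\ge1$, where $\sum_jc_j>N$. A task sent to server $j$ yields an independent Bernoulli reward with unknown mean $r_j$. An algorithm is *admissible* if it uses only past observations and private randomization and never selects an exhausted server.

A capacity exceeding the number of tasks can be lowered to that number without changing the problem. We do so, and we label the servers so that $c_1\ge\dots\ge c_J$. The benchmark is
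$$R^*=\max\Big\{\sum_jr_jx_j:\ 0\le x_j\le c_j,\ \sum_jx_j=N\Big\}.\tag{1}$$
We write $\mathrm{Regret}(N,\boldsymbol r)$ for $R^*$ minus the expected total reward. Bayesian regret is its average over a prior.

Throughout, $\mathrm{kl}$ denotes Bernoulli relative entropy and
$$f_K(x)=\min\{x,\sqrt{Kx}\}=Kf_1(x/K).$$
This function is nondecreasing, concave and subadditive. By concavity, $\sum_{k=1}^Kf_1(x_k)\le f_K(\sum_kx_k)$.

### 2.1 The Capacity-Dependent Rate

Let $S=\sum_jc_j-N$ be the *slack*. We define a rate $\Lambda$ and tuning parameters $a_j,\theta$ in two cases.

**Ample capacity ($S\ge N$).** Here $\sum_{j\ge2}c_j\ge N$, so a unique $\ell\in(0,c_2]$ satisfies $\sum_{j\ge2}\min\{c_j,\ell\}=N$. Set
$$a_j=\min\{c_j,\ell\},\qquad\theta=0,\qquad\Lambda=\sum_{j\ge2}f_1(a_j).$$

**Scarce capacity ($S<N$).** Let $w_j=\min\{c_j,S\}$ and
$$F(t)=St+\sum_j\frac{w_j}{\sqrt{c_j}}e^{-c_jt^2}.$$
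Set
$$a_j=c_j,\qquad\theta\in\operatorname*{argmin}_{t\ge0}F(t),\qquad\Lambda=\min\{S,F(\theta)\}.$$

In both cases, Cauchy–Schwarz gives $\Lambda\le\sqrt{2JN}$.

**Example 1 (Equal capacities).** If $c_j=c$ for all $j$, then, up to universal constants,
$$\Lambda\asymp\begin{cases}\min\{N,\sqrt{JN}\},&S\ge N,\\[2pt] S\min\Big\{1,\sqrt{c^{-1}\log\big(eJ\min\{c,S\}/S\big)}\Big\},&S<N.\end{cases}$$

## 3 An Optimal Algorithm for the Homogeneous Model

Let $\widehat r_j(s)$ be the mean of the first $s$ rewards of server $j$, and write $\log_+=\max\{\log,0\}$. Put $U_j(0)=1$ and, for $s\ge1$,
$$U_j(s)=\max\big\{v\in[\widehat r_j(s),1]:\ s\,\mathrm{kl}(\widehat r_j(s),v)\le g_j(s)\big\},\qquad g_j(s)=\log_+\frac{a_j}{s}+\frac32a_j\theta^2 .$$

**Algorithm 1: KL-UCB with capacity-based exploration (KL-UCB-C).** In each round, select an available server maximizing $U_j(s_j)$, where $s_j$ is the number of tasks it has received so far.

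The policy is admissible because total capacity exceeds $N$.

**Theorem 1 (Minimax regret).** *For every horizon and every capacity vector:*

*(i) KL-UCB-C satisfies $\mathrm{Regret}(N,\boldsymbol r)\le21\Lambda$ for all $\boldsymbol r\in[0,1]^J$.*

*(ii) There is a prior under which every admissible algorithm has Bayesian regret at least $\Lambda/500$.*

The same policy has a logarithmic guarantee of Lai–Robbins form. Guarantees of this form under budgets are due to Combes et al. (2015). We record it to show that the minimax tuning preserves it.

**Proposition 1.** *Fix the shares $\mu_j=c_j/N$ and $\boldsymbol r\in(0,1)^J$. Let $\lambda$ be the largest $v$ with $\sum_{j:r_j\ge v}\mu_j\ge1$. Under KL-UCB-C,*
$$\limsup_{N\to\infty}\frac{\mathrm{Regret}(N,\boldsymbol r)}{\log N}\le\sum_{j:r_j<\lambda}\frac{\lambda-r_j}{\mathrm{kl}(r_j,\lambda)}.$$

The upper bounds are proved in Appendix A and the lower bound in Appendix C.

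**Remark 1.** The TS-PS policy of Wang and You does not attain $\Lambda$. Take two servers of equal capacity $c$ with $S=\sqrt N$, so that $\Lambda=O(1)$. Under the point prior at $\boldsymbol r=(1,0)$, TS-PS queries server 1 a total of $K\sim\mathrm{Binomial}(N,c/N)$ times. Its regret is $\mathbb E\min\{(c-K)_+,S\}$, which is of order $\sqrt N$ by the central limit theorem.

## 4 Systems with Heterogeneous Customers

Now each of $M$ customers submits one task in each of $N$ rounds. Put $T=MN$, and assume as before that $T\ge c_1\ge\dots\ge c_J\ge1$ and $\sum_jc_j>T$. Customer $m$ has Bernoulli mean $r_j(m)$ on server $j$, and rewards are independent given the means. The customer-level benchmark is
$$\max\Big\{N\sum_{m,j}p_j(m)r_j(m):\ p\ge0,\ \ \sum_jp_j(m)=1,\ \ \sum_mp_j(m)\le c_j/N\Big\}.\tag{2}$$
Let $p(\boldsymbol r)$ be its lexicographically smallest optimizer.

*Total regret* is the value of (2) minus the expected total reward. It is nonnegative, because expected assignment frequencies are feasible in (2). Following Wang and You, $\mathrm{BayesRegret}_M(N)$ denotes its prior average divided by $M$.

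A prior *has $I$ types* if each customer's mean vector is almost surely one of at most $I$ known vectors $(r_{i,j})_j$. The types $z(m)$ are hidden and may be dependent across customers. For $2\le I\le J$, define
$$\Psi_I=\max\Big\{\sum_{j=2}^If_M(x_j)+f_{MI}\Big(\sum_{j>I}x_j\Big):\ 0\le x_j\le c_j,\ \sum_{j\ge2}x_j\le T\Big\}.\tag{3}$$
For $I>J$, and for unrestricted priors (written $I=\infty$), both (3) and the algorithm below are used with $I=J$.

### 4.1 Thompson Sampling with Residual Pacing

Call the servers $j\le I$ *large* and the others *small*. Let $B_j^n$ be the capacity of server $j$ remaining before round $n$. Its *residual rate* is $\nu_j^n=B_j^n/(N-n+1)$, so $\nu_j^1=c_j/N$.

The policy plans against the original capacities, which keeps the object of learning fixed. It then adjusts the plan to the residual rates, which ensures feasibility.

**Algorithm 2: Thompson sampling with residual pacing (TS-RP).** In round $n=1,\dots,N$:

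1. Draw $\boldsymbol r'$ from the joint posterior and set $p=p(\boldsymbol r')$.
2. On each large server, set $\widetilde p_j(m)=\kappa_jp_j(m)$, where $\kappa_j=\min\{1,\nu_j^n/\nu_j^1\}$.
3. On the small servers, choose $\widetilde p\ge0$ to maximize $\sum_{m,\,j>I}\widetilde p_j(m)r'_j(m)$ subject to
$$\sum_{j>I}\widetilde p_j(m)\le\sum_{j>I}p_j(m)\ \text{ for all }m,\qquad\sum_m\widetilde p_j(m)\le\nu_j^n\ \text{ for all }j>I.$$
4. Increase $\widetilde p$ to a matrix $q$ with $\sum_jq_j(m)=1$ and $\sum_mq_j(m)\le\nu_j^n$, always adding mass to the lowest-numbered server that has room.
5. Draw an assignment with marginals $q$ in which the load of each server, and the total load of the large servers, equals the floor or ceiling of its mean. Serve the tasks and update the posterior.

**Lemma 1.** *TS-RP is well defined and admissible.*

**Theorem 2 (Bayesian regret of TS-RP).** *For every $M\ge1$ and every prior, TS-RP with $I=J$ satisfies*
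$$\mathrm{BayesRegret}_M(N)\le7\Psi_J/M\le7\sqrt{(J-1)N}.$$
*If the prior has $I$ types, where $2\le I<J$, then TS-RP with parameter $I$ satisfies*
$$\mathrm{BayesRegret}_M(N)\le22\Psi_I/M\le32\sqrt{IN}.$$

The proof, in Appendix B, separates a learning term from a pacing term. The number of small servers enters neither. Learning about them amounts to learning the customer's type, and the LP in Step 3 has an $I$-dimensional dual.

### 4.2 A Matching Lower Bound

**Theorem 3 (Lower bound for every capacity vector).** *Let $M\ge2$ and $I\ge2$, and suppose that $\min\{I,J\}\le2M$ or $I=\infty$. For every $N$ and every capacity vector, there is a finitely supported prior with $I$ types, drawn i.i.d. across customers, under which every admissible algorithm satisfies*
$$\mathrm{BayesRegret}_M(N)\ge\frac{\Psi_I}{12000\,M}.$$

The algorithm may know both the type proportions and the reward matrix of the types. The proof is in Appendix C.

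**Corollary 1 (Frequentist minimax regret).** *For $M\ge2$, the minimax total regret over all mean matrices in $[0,1]^{M\times J}$ lies between $\Psi_J/12000$ and $7\Psi_J$.*

**Example 2.** Equal capacities give $\Psi_I/M\asymp\min\{N,\sqrt{\min\{I,J\}N}\}$ for every value of the slack. Hence the benefit of scarce capacity in Example 1 disappears once there are two customers. Uneven capacities still help: if $c_j\le Tj^{-3}$ for $j\ge2$, then $\Psi_J/M\le2\sqrt N$ for every $J$.

## 5 Conclusion

Up to universal constants, the minimax total regret is $\Lambda$ for one customer and $\Psi_J$ for two or more. With $I$ known types, where $2\le I\le2M$, the optimal worst-case Bayesian rate is $\Psi_I$.

We have not optimized the constants. The frequentist policy in Corollary 1 comes from the minimax theorem and is not claimed to be efficient. Two regimes remain without a matching lower bound here: finitely many known types with $\min\{I,J\}>2M$, and few types whose reward vectors are unknown.

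## References

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

J.-Y. Audibert, S. Bubeck, and G. Lugosi. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 39(1), 2014.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

A. Badanidiyuru, R. Kleinberg, and A. Slivkins. Bandits with knapsacks. *Journal of the ACM*, 65(3), 2018.

B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability*, 18(5), 2008.

S. Bubeck and M. Sellke. First-order Bayesian regret analysis of Thompson sampling. *ALT*, 2020.

E. Budish, Y.-K. Che, F. Kojima, and P. Milgrom. Designing random allocation mechanisms: Theory and applications. *American Economic Review*, 103(2), 2013.

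R. Combes, C. Jiang, and R. Srikant. Bandits with budgets: Regret lower bounds and optimal algorithms. *SIGMETRICS*, 2015.

Y. E. Erginbas, S. Phade, and K. Ramchandran. Interactive recommendations for optimal allocations in markets with constraints. arXiv:2207.04143, 2022.

K. J. Ferreira, D. Simchi-Levi, and H. Wang. Online network revenue management using Thompson sampling. *Operations Research*, 66(6), 2018.

J. Hong, B. Kveton, M. Zaheer, Y. Chow, A. Ahmed, and C. Boutilier. Latent bandits revisited. *NeurIPS*, 2020.

S. Jasin and S. Kumar. A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Mathematics of Operations Research*, 37(2), 2012.

R. Johari, V. Kamble, and Y. Kanoria. Matching while learning. *Operations Research*, 69(2), 2021.

B. Kveton, Z. Wen, A. Ashkan, and M. Valko. Learning to act greedily: Polymatroid semi-bandits. arXiv:1405.7752, 2014.

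T. Lattimore and C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. *COLT*, 2019.

P. Ménard and A. Garivier. A minimax and asymptotically optimal algorithm for stochastic bandits. *ALT*, 2017.

D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17, 2016.

A. Slivkins. Dynamic ad allocation: Bandits with budgets. arXiv:1306.0155, 2013.

Z. Wang and W. You. A multi-armed bandit approach to online resource allocation for service platforms. Preprint.

J. Zimmert, H. Luo, and C.-Y. Wei. Beating stochastic and adversarial semi-bandits optimally and simultaneously. *ICML*, 2019.

## Appendix

## A Proofs for KL-UCB-C

Generate the successive rewards of each server in advance, so that $U_j(s)$ is defined for all $s<c_j$. Let $x_j$ be the final load of server $j$, let $\boldsymbol x^*$ be an integer optimizer of (1), and put
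$$Z_j=\max_{0\le s<c_j}\big(r_j-U_j(s)\big)_+.$$

### A.1 Preliminaries

**Lemma 2 (Exchange).** *On every sample path,*
$$\sum_jr_j(x_j^*-x_j)\le\sum_i(x_i^*-x_i)_+Z_i+\sum_j\sum_{x_j^*\le s<x_j}\big(U_j(s)-r_j\big)_+.\tag{4}$$

*Proof.* The number of missing assignments, $\sum_i(x_i^*-x_i)_+$, equals the number of excess assignments $(j,s)$ with $x_j^*\le s<x_j$. Pair them arbitrarily. A server $i$ with a missing assignment is available in every round. When $j$ was selected at count $s$, we therefore had $U_j(s)\ge r_i-Z_i$. Thus $r_i-r_j\le Z_i+(U_j(s)-r_j)_+$. Sum over the pairs. □

**Lemma 3 (Underestimation).** *$\mathbb EZ_j\le12.4\,a_j^{-1/2}e^{-a_j\theta^2}$.*

*Proof.* Drop the subscript $j$. If $r\in\{0,1\}$, then $Z=0$. Otherwise, suppose $U(s)<r-u$ for some $u>0$. Then $s\ge1$, $\widehat r(s)<r-u$, and $s\,\mathrm{kl}(\widehat r(s),r-u)>g(s)$. Since $\partial_v\mathrm{kl}(x,v)\ge4(v-x)$ for $v\ge x$, it follows that
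$$\widehat r(s)<r\quad\text{and}\quad\mathrm{kl}(\widehat r(s),r)\ge g(s)/s+2u^2.\tag{5}$$

We use the maximal Chernoff inequality (Ménard and Garivier, 2017, Appendix A): for all $t,\gamma>0$,
$$\mathbb P\big(\exists s\ge t:\ \widehat r(s)<r,\ \mathrm{kl}(\widehat r(s),r)\ge\gamma\big)\le e^{-t\gamma}.$$
Let $t_k=(2/3)^ka$ for $k\ge0$. Because $g(s)/s$ is nonincreasing, (5) holds for some $s\in[t_{k+1},t_k)$ with probability at most
$$e^{-\frac23g(t_k)-2t_{k+1}u^2}=(2/3)^{2k/3}e^{-a\theta^2}e^{-2t_{k+1}u^2}.$$
Counts $s\ge a$ arise only in the ample case, where $\theta=0$, and they contribute at most $e^{-2au^2}$. Integrating over $u>0$ gives
$$\mathbb EZ\le\frac{e^{-a\theta^2}}{\sqrt a}\Big(\sqrt{\tfrac{3\pi}{16}}\sum_{k\ge0}(2/3)^{k/6}+\sqrt{\tfrac\pi8}\Big)\le12.4\,\frac{e^{-a\theta^2}}{\sqrt a}.\qquad\square$$

**Lemma 4 (Overestimation).** *If $a_j\ge1$, there are nonincreasing numbers $\beta_j(s)\ge\mathbb E(U_j(s)-r_j)_+$, for $0\le s<a_j$, whose sum is at most $3.3\sqrt{a_j}+2\theta a_j$.*

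*Proof.* Pinsker's inequality gives $U_j(s)\le\widehat r_j(s)+\sqrt{g_j(s)/(2s)}$. Also, $\mathbb E(\widehat r_j(s)-r_j)_+=\frac12\mathbb E|\widehat r_j(s)-r_j|\le1/(4\sqrt s)$. We may therefore take $\beta_j(0)=1$ and $\beta_j(s)=\min\{1,h(s)\}$, where
$$h(s)=s^{-1/2}\Big(\tfrac14+\sqrt{\tfrac12\log(a_j/s)}+\theta\sqrt{a_j}\Big).$$
The function $h$ is decreasing, and $\int_0^{a_j}h=(\frac12+\sqrt\pi)\sqrt{a_j}+2\theta a_j$. Adding $\beta_j(0)\le\sqrt{a_j}$ proves the claim. □

### A.2 Worst-case analysis

*Proof of Theorem 1(i).* **Scarce capacity.** The unused capacities $c_i-x_i$ sum to $S$. Hence there are at most $S$ missing assignments, and the regret is at most $S$.

For the same reason, $(x_i^*-x_i)_+\le w_i$. By Lemma 3, the first sum in (4) has mean at most $12.4V$, where $V=\sum_jw_jc_j^{-1/2}e^{-c_j\theta^2}$.

Let $y_j^*=c_j-x_j^*$, so that $y_j^*\le w_j$ and $\sum_jy_j^*=S$. The second sum involves only the last $y_j^*$ counts of server $j$. Since $\beta_j$ is nonincreasing, its mean is at most $\sum_jy_j^*(3.3c_j^{-1/2}+2\theta)$. The inequality $1-e^{-v^2}\le v$ gives $c_j^{-1/2}\le\theta+c_j^{-1/2}e^{-c_j\theta^2}$. The regret is therefore at most $5.3S\theta+15.7V\le16F(\theta)$.

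**Ample capacity.** If $\ell\le1$, then $\Lambda=N$ and the claim is trivial. Otherwise every $a_j\ge1$ and $a_1=a_2=\ell$, so
$$N/\sqrt\ell\le\Lambda,\qquad\sum_j\sqrt{a_j}\le2\Lambda.$$
For each $j$, either $a_j=\ell$ or $x_j^*\le a_j$. Consequently,
$$\sum_j\frac{x_j^*}{\sqrt{a_j}}\le\frac N{\sqrt\ell}+\sum_{j\ge2}a_j\Big(\frac1{\sqrt{a_j}}-\frac1{\sqrt\ell}\Big)=\Lambda,$$
and the first sum in (4) has mean at most $12.4\Lambda$.

In the second sum, counts $s<a_j$ contribute at most $6.6\Lambda$ by Lemma 4. For the other counts, $a_j=\ell$ and $U_j(s)=\widehat r_j(s)$. At most $N$ of them are used, so by Hoeffding's inequality they contribute at most
$$\frac N{\sqrt\ell}+\sum_{j:a_j=\ell}\sum_{s\ge\ell}\int_{\ell^{-1/2}}^\infty e^{-2su^2}du\ \le\ \Lambda+\sum_{j:a_j=\ell}\sum_{s\ge1}\frac{e^{-2s/\ell}}{4\sqrt\ell}\ \le\ \Lambda+\sum_{j:a_j=\ell}\frac{\sqrt\ell}8\ \le\ 1.25\Lambda.$$
The total is below $21\Lambda$. □

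### A.3 Gap-dependent analysis

*Proof of Proposition 1.* The regret equals
$$\sum_{j:r_j>\lambda}(r_j-\lambda)\,\mathbb E[c_j-x_j]+\sum_{j:r_j<\lambda}(\lambda-r_j)\,\mathbb Ex_j.\tag{6}$$
With fixed shares, $a_j=\Theta(N)$ and $\theta=O(N^{-1/2})$; in the scarce case this follows from $S\theta\le F(0)$. Thus $g_j(s)\le\log_+(N/s)+O(1)$.

Fix $\varepsilon>0$ smaller than half of every nonzero $|r_j-\lambda|$. By (5) and Chernoff's bound,
$$\mathbb P(Z_j>\varepsilon)\le\sum_{s\ge1}(s/a_j)e^{-2s\varepsilon^2}=O(1/N).$$
At a cost of $O(1)$, we may restrict to the event that $Z_j\le\varepsilon$ for all $j$.

Some server with mean at least $\lambda$ is always available, so every selected index is at least $\lambda-\varepsilon$. Let $r_j<\lambda$. If $j$ is selected at count $s\ge1$, then either $\widehat r_j(s)>r_j+\varepsilon$ or $s\le g_j(1)/\mathrm{kl}(r_j+\varepsilon,\lambda-\varepsilon)$. By Hoeffding's inequality,
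$$\mathbb Ex_j\le\frac{\log N}{\mathrm{kl}(r_j+\varepsilon,\lambda-\varepsilon)}+O(1).$$

Next, suppose that a server with mean above $\lambda$ is never exhausted. Then every selected index exceeds $\lambda+\varepsilon$. The servers with mean at most $\lambda$ receive at least $\delta N$ tasks, where $\delta=1-\sum_{j:r_j>\lambda}\mu_j>0$. One of them must therefore have $U_j(s_0)>\lambda+\varepsilon$ at $s_0=\lceil\delta N/J\rceil-1$. Since $g_j(s_0)=O(1)$, the inequalities of Pinsker and Hoeffding bound the probability of this by $e^{-\Omega(N)}$. The first sum in (6) is thus $O(1)$. Letting $\varepsilon\downarrow0$ completes the proof. □

## B Proofs for TS-RP

### B.1 Admissibility and decomposition

*Proof of Lemma 1.* Suppose the earlier rounds were feasible. Remaining capacity then covers remaining demand, so $\sum_j\nu_j^n\ge M$. The matrix $\widetilde p$ has row sums at most 1 and column sums at most $\nu_j^n$, so Step 4 can be completed.

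For Step 5, view $q$ as a flow from customers to servers to a sink, with the large servers passing through one common node. Bound each arc by the floor and ceiling of its flow. The resulting flow polytope is integral, so $q$ is a mixture of assignments of the required kind (see Budish et al., 2013). Server $j$ receives at most $\lceil\nu_j^n\rceil\le B_j^n$ tasks. □

Write $\mathbb E_n$ and $\mathbb P_n$ for conditioning on everything observed or drawn by the algorithm before round $n$. In round $n$, put $\tau=N-n+1$ and $\bar r_j(m)=\mathbb E_nr_j(m)$.

Conditionally, $\boldsymbol r'$ is an independent copy of $\boldsymbol r$. In particular, the quantity
$$\bar x_j=N\,\mathbb E\sum_mp_j(m)$$
does not depend on the round. It satisfies $\bar x_j\le c_j$ and $\sum_j\bar x_j=T$.

The expected benchmark per round is $\mathbb E\sum p_j(m)r'_j(m)$, and the expected reward is $\mathbb E\sum q_j(m)\bar r_j(m)$. Since $q\ge\widetilde p$, the total Bayesian regret is at most $\mathcal L+\mathcal P$, where
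$$\mathcal L=\sum_n\mathbb E\sum_{m,j}\widetilde p_j(m)\big(r'_j(m)-\bar r_j(m)\big),\qquad\mathcal P=\sum_n\mathbb E\sum_{m,j}\big(p_j(m)-\widetilde p_j(m)\big)r'_j(m).$$
Split $\mathcal P=\mathcal P_{\rm large}+\mathcal P_{\rm small}$ according to the server.

### B.2 The learning term

**Lemma 5.** *$\mathcal L\le2\sqrt2\,\Psi_I$.*

*Proof.* Fix a customer $m$. For the analysis only, draw one server $j^*$ from row $m$ of the true optimizer $p(\boldsymbol r)$. Define a *label* $L$, equal to $j^*$ if $j^*$ is large and to $(0,z(m))$ otherwise.

Fix a label value $l$ and a round $n$, and set
$$y_n=\mathbb P_n(L=l),\qquad D_j=\mathbb E_n[r_j(m)\mid L=l]-\mathbb E_n[r_j(m)\mid L\ne l],\qquad\bar q_j=\mathbb E_nq_j(m).$$
Take $D_j=0$ if $y_n\in\{0,1\}$. Whenever $y_n>0$, we have $\mathbb E_n[r_j(m)\mid L=l]-\bar r_j(m)=(1-y_n)D_j$.

We divide the round-$n$ learning term of customer $m$ among the labels.

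- If $l$ is a large server $j$, its share is $\mathbb E_n[\widetilde p_j(m)(r'_j(m)-\bar r_j(m))]$. Since $\kappa_j$ is known before the round, this equals $\kappa_jy_n(1-y_n)D_j$. Put $\pi_j=\kappa_jy_n$, and set the other $\pi_{j'}$ to zero.
- If $l=(0,i)$, put $\pi_j=\mathbb E_n[\widetilde p_j(m)\mathbf 1(z'(m)=i)]$ for small $j$, where $z'(m)$ is the sampled type, and $\pi_j=0$ for large $j$. Its share is $\sum_j\pi_j(r_{i,j}-\bar r_j(m))$. Note that $r_j(m)=r_{i,j}$ on $\{L=l\}$.

In both cases the share equals
$$h_n=(1-y_n)\sum_j\pi_jD_j,\qquad\text{with}\quad\sum_j\pi_j\le y_n\quad\text{and}\quad0\le\pi_j\le\bar q_j.$$
Let $\sigma_n=\sqrt{y_n(1-y_n)}$. Then $h_n\le\sigma_n^2$, and Cauchy–Schwarz gives $h_n\le\sigma_n(\sum_j\bar q_jD_j^2)^{1/2}$.

The function $\sqrt{y(1-y)}$ is concave. We can therefore bound $\mathbb E_n\sigma_{n+1}$ from above by revealing only the server and reward of customer $m$. The server is conditionally independent of $(\boldsymbol r,L)$. Let $P_j,Q_j$ be the reward laws on server $j$ given $L=l$ and given $L\ne l$. Their total variation distance is $|D_j|$, so Bayes' rule gives
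$$\mathbb E_n\sigma_{n+1}\le\sigma_n\sum_j\bar q_j\sum_{b\in\{0,1\}}\sqrt{P_j(b)Q_j(b)}\le\sigma_n\sum_j\bar q_j\sqrt{1-D_j^2}\le\sigma_n\Big(1-\frac12\sum_j\bar q_jD_j^2\Big).$$
Hence $h_n\le\sqrt{2\sigma_n(\sigma_n-\mathbb E_n\sigma_{n+1})}$. Both $\sigma_n$ and $\sigma_n^2$ are supermartingales. Cauchy–Schwarz and telescoping now yield
$$\sum_n\mathbb Eh_n\le\min\{N\sigma_1^2,\sqrt{2N}\sigma_1\}\le\sqrt2f_1\big(Ny_1(1-y_1)\big).$$

For labels $l\ne1$, bound $y_1(1-y_1)$ by $\mathbb P(L=l)$. For $l=1$, bound it by $\sum_{l'\ne1}\mathbb P(L=l')$ and use subadditivity. Customer $m$ thus contributes at most $2\sqrt2\sum_{l\ne1}f_1(N\mathbb P(L=l))$.

Now sum over customers. The $M$ arguments belonging to a large server $j$ add up to $\bar x_j$. The at most $MI$ arguments belonging to labels $(0,i)$ add up to $\sum_{j>I}\bar x_j$. Concavity and (3) finish the proof. □

### B.3 The pacing terms

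**Lemma 6 (Residual rates).** *Let $a_0=\min\{T,\sum_{j>I}c_j\}$. For every round $n$ and server $j$,*
$$\mathbb E(\nu_j^1-\nu_j^n)_+^2\le\frac{\min\{c_j,T-c_j\}}{N\tau},\qquad\mathbb E\Big(M-\sum_{j\le I}\nu_j^n\Big)_+\le\frac{a_0}N.$$

*Proof.* Let $A$ be a single server or the set of large servers, and let $B_A^n$ be its remaining capacity. Write $b=\min\{B_A^1,T\}=kN+d$ with integers $k$ and $0\le d<N$. Choose a uniformly random $d$-subset of $\{1,\dots,N\}$. Let $Y^n$ be $k\tau$ plus the number of its elements in $\{n,\dots,N\}$.

Write $\mathrm{rd}(x)$ for the unbiased random rounding of $x$ to a neighboring integer. It is stochastically increasing in $x$. Given $Y^n$, the variable $Y^{n+1}$ is distributed as $\mathrm{rd}(Y^n(1-1/\tau))$. By Steps 4 and 5, given the past and $q$, the variable $B_A^{n+1}$ is distributed as $\mathrm{rd}(x)$ for some $x\ge B_A^n(1-1/\tau)$. By induction, $B_A^n$ stochastically dominates $Y^n$.

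The hypergeometric moments give
$$\mathbb E[Y^n/\tau]=\frac bN,\qquad\mathrm{Var}(Y^n/\tau)\le\frac{d(N-d)}{N^2\tau}\le\frac{\min\{b,T-b\}}{N\tau},$$
where the last step uses that $0$ and $T$ are multiples of $N$. Taking $A=\{j\}$ proves the first claim.

For the set of large servers, note that $Y^n/\tau\le M$. The second expectation is therefore at most $(T-b)/N\le a_0/N$. □

**Lemma 7.** *$\mathcal P_{\rm large}\le4\Psi_I$.*

*Proof.* Let $P_j=\sum_mp_j(m)$, so that $P_j\le\nu_j^1$ and $\mathbb EP_j=\bar x_j/N$. The loss at a large server in round $n$ is at most $P_j(\nu_j^1-\nu_j^n)_+/\nu_j^1$.

For $j\ge2$, use $\mathbb EP_j^2\le\nu_j^1\bar x_j/N$, Lemma 6 and Cauchy–Schwarz. The expected loss is at most $\sqrt{\bar x_j/(N\tau)}$, and it is also at most $\bar x_j/N$. Since $\sum_n\tau^{-1/2}\le2\sqrt N$, these servers lose at most $2\sum_{j=2}^If_1(\bar x_j)\le2\Psi_I$ in total.

For $j=1$, Lemma 6 bounds the total loss by $2\sqrt{T-c_1}$. The integer $T-c_1$ is at most $\sum_{j\ge2}\bar x_j$. By subadditivity, $\sqrt{T-c_1}=f_1(T-c_1)\le\Psi_I$. □

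**Lemma 8.** *If $I<J$, then $\mathcal P_{\rm small}\le15f_{MI}(a_0)\le15\Psi_I$.*

*Proof.* The plan places mass at most $a_0/N$ on small servers in each round, so $\mathcal P_{\rm small}\le a_0$. It remains to prove the bound $15\sqrt{MIa_0}$.

**Reduction to a martingale.** Fix a round $n$, and let $v(\nu)$ be the value of the LP in Step 3 with server bounds $\nu$. The plan $p$ is feasible for $\nu^1$, so the loss in this round is at most $v(\nu^1)-v(\nu^n)$.

Let $d_i$ be the sum of the row bounds over customers of sampled type $i$. Aggregating these customers and applying LP duality gives
$$v(\nu)=\min_{u\in[0,1]^I}\Big\{\sum_id_iu_i+\sum_{j>I}\nu_j\varphi_u(j)\Big\},\qquad\varphi_u(j)=\max_i(r_{i,j}-u_i)_+.$$
The loss is thus at most $\max_u\sum_{j>I}(\nu_j^1-\nu_j^n)\varphi_u(j)$.

Let $K_j^s$ be the load of server $j$ in round $s$. Then $\nu_j^s-\nu_j^{s+1}=(K_j^s-\nu_j^s)/(N-s)$ and $\mathbb E_sK_j^s\le\nu_j^s$. Since $\varphi_u\ge0$, the loss is at most $\max_uG_u$, where
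$$G_u=\sum_{s<n}\frac1{N-s}\sum_{j>I}\big(K_j^s-\mathbb E_sK_j^s\big)\varphi_u(j).$$

**Size of the increments.** Let $K^s=\sum_{j>I}K_j^s\le M$. Step 4 adds mass to small servers only when all large servers have reached their residual rates. Hence $q$ places mass at most $a_0/N+(M-\sum_{j\le I}\nu_j^s)_+$ on small servers, and Lemma 6 gives $\mathbb EK^s\le2a_0/N$. Define
$$W=\sum_{s<n}\frac{(K^s+\mathbb E_sK^s)^2+\mathbb E_s[(K^s)^2]}{(N-s)^2}.$$
Each numerator has mean at most $5\mathbb E[(K^s)^2]\le10Ma_0/N$. Since $\sum_{k\ge\tau}k^{-2}\le2/\tau$, we obtain $\mathbb EW\le20Ma_0/(N\tau)$.

**Chaining.** For all real $x$, we have $e^{x-x^2/2}\le1+x+x^2/2$. Therefore, for martingale differences $\xi_s$, the process $\exp\sum_s(\xi_s-\frac12\xi_s^2-\frac12\mathbb E_s\xi_s^2)$ is a supermartingale (Bercu and Touati, 2008). Since $|\varphi_u(j)-\varphi_{u'}(j)|\le\|u-u'\|_\infty$, it follows that
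$$\mathbb E\exp\big(\eta(G_u-G_{u'})-\tfrac12\eta^2\delta^2W\big)\le1\qquad\text{whenever }\|u-u'\|_\infty\le\delta,\ \eta>0.$$
For a family of $H$ such pairs, Jensen's inequality gives
$$\mathbb E\max(G_u-G_{u'})\le\inf_{\eta>0}\Big(\frac{\log H}\eta+\frac{\eta\delta^2\mathbb EW}2\Big)=\delta\sqrt{2\,\mathbb EW\log H}.$$

Let $u^{(k)}$ round each coordinate of $u$ up to the grid $\{2^{-k},2\cdot2^{-k},\dots,1\}$. Then $G_{u^{(0)}}=0$ and $G_{u^{(k)}}\to G_u$. There are $2^{kI}$ pairs $(u^{(k)},u^{(k-1)})$, each at distance at most $2^{-k}$. Using $\sum_{k\ge1}2^{-k}\sqrt k\le\sqrt2$, we get
$$\mathbb E\max_uG_u\le2\sqrt{I\,\mathbb EW\log2}\le7.5\sqrt{MIa_0/(N\tau)}.$$
Summing over $n$ gives $15\sqrt{MIa_0}$. □

*Proof of Theorem 2.* Add Lemmas 5, 7 and 8, noting that $\mathcal P_{\rm small}=0$ when $I=J$. The constants are $2\sqrt2+4<7$ and $2\sqrt2+19<22$. Cauchy–Schwarz in (3) gives $\Psi_J\le M\sqrt{(J-1)N}$ and $\Psi_I\le M\sqrt{2IN}$. □

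## C Proofs of the Lower Bounds

We use the standard change of measure for bandits, as in Auer et al. (2002). Suppose two models differ only on a set of customer–server pairs, where each observation has relative entropy at most $9\Delta^2$ from model 0 to model 1. If these pairs are used $\bar n$ times in expectation under model 0, then the chain rule and Pinsker's inequality give
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\Delta\sqrt{4.5\,\bar n}.\tag{7}$$
By convexity, this remains true when the other means are drawn from a common prior. For $\Delta\le\frac14$, both $\mathrm{kl}(\frac12-\Delta,\frac12+\Delta)$ and $\mathrm{kl}(\frac12,\frac12+\Delta)$ are at most $9\Delta^2$.

### C.1 Two families of priors

Let $G_1,\dots,G_k$ be disjoint groups of servers with total capacities $C_1,\dots,C_k$. Take $0<b_g\le C_g$ with $\sum_gb_g\le MN$, and set
$$v_g=\min\{C_g,N\},\qquad\rho_g=\frac{b_g}{8Mv_g}\le\frac18,\qquad\Delta_g=\frac14\min\Big\{1,\sqrt{M/b_g}\Big\}.$$

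An *inactive* customer has mean $\frac12$ everywhere. An *active* customer $m$ draws indicators $\beta_{mg}$ with means $\rho_g$, independently of other customers. This customer has mean $\frac12+\Delta_g(2\beta_{mg}-1)$ on $G_g$ and mean $\frac12$ outside the groups.

The indicators of one customer may be *independent*. If $k\le M$, they may instead be *mutually exclusive*, which is possible because
$$\sum_g\rho_g\le\frac18\sum_g\Big(\frac1M+\frac{b_g}{MN}\Big)\le\frac14.$$

**Lemma 9 (Rare good matches).** *Suppose a fixed set of $M'$ customers is active and the servers outside the groups have total capacity at least $M'N$. In either version, every admissible algorithm has total Bayesian regret at least*
$$\frac{M'}{44M}\sum_gf_M(b_g).$$

*Proof.* Measure rewards relative to $\frac12$, and put $z_g=\rho_gv_g=b_g/(8M)$.

**The benchmark.** Allocate to each active customer $m$ and group $g$ the amount
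$$x_{mg}=\beta_{mg}v_g\Big(1-\sum_{h\ne g}\frac{\beta_{mh}v_h}N-\sum_{m'\ne m}\frac{\beta_{m'g}v_g}{C_g}\Big)_+,$$
where $m'$ ranges over active customers. For any $u_i\in[0,1]$,
$$\sum_iu_i\Big(1-\sum_{h\ne i}u_h\Big)_+\le\sum_iu_i\prod_{h<i}(1-u_h)\le1.$$
Therefore $\sum_gx_{mg}\le N$ and $\sum_mx_{mg}\le C_g$. Send the remaining active tasks outside the groups, and place inactive tasks in whatever capacity is left. This fractional allocation is feasible.

We have $\mathbb Ex_{mg}\ge z_g(1-\frac18-\frac18)$. The expected benchmark is thus at least $\frac34M'\sum_gz_g\Delta_g$.

**The algorithm.** Let $n_{mg}\le v_g$ count the tasks of customer $m$ sent to $G_g$. Let $E$ be the event $\{\beta_{mg}=0\}$ in the independent version and the event $\{\beta_{mh}=0\text{ for all }h\}$ in the exclusive version. Then $\mathbb P(E)\ge\rho_g+\frac12$.

The models conditioned on $E$ and on $\{\beta_{mg}=1\}$ differ only for customer $m$ on $G_g$. With $\bar n=\mathbb E[n_{mg}\mid E]$, inequality (7) gives $\mathbb E[n_{mg}\mid\beta_{mg}=1]\le\bar n+v_g\Delta_g\sqrt{4.5\bar n}$. The expected reward from this pair is therefore at most
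$$\Delta_g\Big(z_g\Delta_g\sqrt{4.5\bar n}-\frac{\bar n}2\Big)\le2.25\,z_g^2\Delta_g^3\le0.02\,z_g\Delta_g,$$
since $z_g\Delta_g^2\le1/128$. Subtract this from the benchmark and use $z_g\Delta_g=f_M(b_g)/(32M)$. □

**Lemma 10 (Rare bad servers).** *In the scarce homogeneous case, suppose $0<t\le1$ and $\sum_jw_je^{-c_jt^2}\ge5S$. Then some prior forces Bayesian regret at least $St/16$.*

*Proof.* Choose $0<\rho_j\le e^{-c_jt^2}/5$ with $\sum_j\rho_jw_j=S$. Draw independent $\beta_j\sim\mathrm{Bernoulli}(\rho_j)$ and set $r_j=(1-t\beta_j)/2$. Let $y_j\le w_j$ be the capacity of server $j$ left unused, so that $\sum_jy_j=S$. The Bayesian regret is
$$\frac t2\Big(\mathbb E\min\Big\{S,\sum_j\beta_jc_j\Big\}-\mathbb E\sum_j\beta_jy_j\Big).$$
The minimum is at least $S(1-\prod_j(1-\beta_jw_j/S))$, whose mean is at least $(1-e^{-1})S$.

For the second term, consider the likelihood ratio of $\beta_j=1$ against $\beta_j=0$ based on all $c_j$ potential rewards of server $j$. Its second moment under $\beta_j=0$ is $(1+t^2)^{c_j}\le1/(5\rho_j)$. Also, $\mathbb E[y_j^2\mid\beta_j=0]\le\frac54w_j\mathbb Ey_j$. By Cauchy–Schwarz,
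$$\mathbb E[\beta_jy_j]=\rho_j\,\mathbb E[y_j\mid\beta_j=1]\le\tfrac12\sqrt{\rho_jw_j\,\mathbb Ey_j}.$$
A second application bounds the sum over $j$ by $S/2$. Finally, $\frac12(\frac12-e^{-1})>\frac1{16}$. □

### C.2 The homogeneous model

*Proof of Theorem 1(ii).* **Ample capacity.** The odd-numbered servers hold at least half of the total capacity, hence at least $N$. Apply the independent version of Lemma 9 with $M=M'=1$, taking each even-numbered server $j$ as a group with $b_j=a_j$. Since the $a_j$ are nonincreasing, this gives regret at least $\Lambda/88$.

**Scarce capacity.** Let $\mathcal B$ be the supremum over priors of the optimal Bayesian regret. We first show that
$$\sum_{j\in A}w_j\le S\quad\Longrightarrow\quad\sum_{j\in A}w_j/\sqrt{c_j}\le44\mathcal B.\tag{8}$$
If $c_j\le S$ for all $j\in A$, then $\sum_{j\in A}c_j\le S<N$ and the other servers have capacity at least $N$. Lemma 9 applies with singleton groups and $b_j=c_j$.

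Otherwise $A=\{j\}$ with $c_j>S$. Give this server mean $\frac12\pm\Delta$, where $\Delta=1/(4\sqrt{c_j})$, and give the others mean $\frac12$. With $y_j\in[0,S]$ its unused capacity, the two regrets are $\Delta\mathbb E_+y_j$ and $\Delta(S-\mathbb E_-y_j)$. By (7), their average is at least $\frac12\Delta S(1-\sqrt{9/32})>S/(44\sqrt{c_j})$. This proves (8).

Let $t_0$ be the least $t\ge0$ with $\sum_jw_je^{-c_jt^2}\le5S$. Lemma 10 gives $\mathcal B\ge S\min\{1,t_0\}/16$, which suffices if $t_0\ge1$.

Suppose $t_0<1$. Consider the knapsack problem with budget $S$, weights $w_j$ and values $w_j/\sqrt{c_j}$. The fractions $e^{-c_jt_0^2}/5$ are feasible. Some fractional optimum has at most one fractional item, and every item fits by itself. By (8), the fractional optimum is therefore at most $88\mathcal B$. Hence
$$\Lambda\le F(t_0)\le16\mathcal B+5\cdot88\,\mathcal B=456\,\mathcal B.\qquad\square$$

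### C.3 The heterogeneous model

*Proof of Theorem 3.* **Case 1: $I\ge3$, including $I=\infty$.** Let $K=\min\{I,J\}$ and $k=\lfloor K/2\rfloor$. Let $\boldsymbol x$ attain (3). Since the capacities are sorted, we may assume $x_2\ge\dots\ge x_K$. Put $x_0=\sum_{j>K}x_j$.

Distribute the even-numbered servers cyclically into groups $G_g=\{2g,2g+2k,2g+4k,\dots\}$ for $g=1,\dots,k$. With $c_j=0$ for $j>J$,
$$C_g\ge\sum_{t\ge1}c_{2kt}\ge\frac1{2k}\sum_{j\ge2k}c_j\ge\frac{x_0}K.$$
Thus $b_g=\max\{x_{2g},x_0/K\}$ satisfies $b_g\le C_g$ and $\sum_gb_g\le T$. Discard any group with $b_g=0$.

Write $\Sigma=\sum_gf_M(b_g)$. Then $\sum_{j=2}^Kf_M(x_j)\le2\Sigma$. Since $K\le3k$, we also have $f_{MK}(x_0)=Kf_M(x_0/K)\le3\Sigma$. Hence $\Psi_I\le5\Sigma$.

Make each customer active independently with probability $\frac14$. If $I=\infty$, use independent indicators. Otherwise $k\le M$, and we use exclusive indicators, which produce at most $k+2\le I$ types. In both versions the types are i.i.d.

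The odd-numbered servers have capacity at least $T/2$. Conditionally on the active set, Lemma 9 therefore applies whenever its size $M'$ is at most $M/2$. For other active sets the regret is nonnegative. By Markov's inequality,
$$\mathbb E\big[M'\mathbf 1(M'\le M/2)\big]=\frac M4\,\mathbb P\big(\mathrm{Binomial}(M-1,\tfrac14)<\lfloor M/2\rfloor\big)\ge\frac M8.$$
The total Bayesian regret is at least $\Sigma/352\ge\Psi_I/1760$.

**Case 2: $I=2$.** Let $G$ be the set of even-numbered servers, and let $b$ be the smaller of $T$ and its total capacity. Then $\Psi_2\le f_M(b)+f_{2M}(2b)=3f_M(b)$. All means outside $G$ will equal $\frac12$.

Suppose first that $b\ge2T/3$. Give each customer mean $\frac12\pm\Delta$ on $G$, with independent fair signs and $\Delta=1/(12\sqrt N)$. Both $G$ and its complement have capacity at least $2T/3$, so the benchmark is within $\Delta T/3$ of the uncapacitated optimum. By (7), each task goes to its worse side with probability at least $\frac12(1-\sqrt{4.5}/12)>0.41$. The regret is at least
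$$(0.41-\tfrac13)\Delta T\ge M\sqrt N/160\ge f_M(b)/160.$$

Suppose next that $b<2T/3$. Set
$$v=\min\{b,N\},\qquad\rho=\frac b{10Mv}\le\frac1{10},\qquad\Delta=\frac1{30}\min\{1,\sqrt{M/b}\}.$$
Since $M\ge2$, we have $b/M\le2v/3$. Give customer $m$ mean $\frac12+\Delta\beta_m$ on $G$, with independent $\beta_m\sim\mathrm{Bernoulli}(\rho)$. As in Lemma 9, the amounts $\beta_mv(1-\sum_{m'\ne m}\beta_{m'}v/b)_+$ fit in $G$. All means are at least $\frac12$, so the expected benchmark exceeds $T/2$ by at least $0.9M\rho v\Delta$.

Let $n_m\le v$ count the tasks of customer $m$ sent to $G$. Since $\sum_mn_m\le b$, the average over $m$ of $\mathbb E[n_m\mid\beta_m=0]$ is at most $b/(0.9M)\le0.741v$. By (7) and concavity, the average of $\mathbb E[n_m\mid\beta_m=1]$ is at most
$$0.741v+v\Delta\sqrt{5b/M}\le0.82v.$$
The regret is therefore at least $0.08M\rho v\Delta=f_M(b)/3750\ge\Psi_2/12000$. □

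*Proof of Corollary 1.* The lower bound is Theorem 3 with $I=\infty$. For the upper bound, there are finitely many deterministic admissible policies, and the regret of each is continuous in the mean matrix. By the minimax theorem, some mixture of them has worst-case regret equal to the supremum over priors of the optimal Bayesian regret. Theorem 2 bounds this supremum by $7\Psi_J$. □
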